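# The size of Sylvester's criterion for linear matrix inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sylvester's criterion expresses the constraint that a symmetric $m\times m$ matrix is positive semidefinite (PSD) through $2^m-1$ principal minors. Zhang and Ding lowered the count to $m(m+1)/2$ by letting the minors depend on the ranks of submatrices, which splits the constraint into cases. We determine, up to a squared logarithm, how far such a reduction can go when the matrix depends affinely on a fixed number $n\ge2$ of variables. A single list of principal minors needs $\Omega_n(m^n/\log^2m)$ members in the worst case, and $9m^n$ always suffice. If cases are defined by arbitrary conditions on the ranks of principal submatrices, and each checks at most $q\ge m$ minors, the worst-case number of cases lies between $\Omega_n(m^n/(q\log^2m))$ and $6m^n/q+1$. The lower bounds hold for strictly feasible constraints with compact feasible sets.

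**Keywords:** linear matrix inequality; lower bound; positive semidefinite; principal minor

## 1. Sylvester-type criteria and the main result

### 1.1. Review of earlier criteria

Write $a:b$ for $\{a,\dots,b\}$. For a symmetric $m\times m$ matrix $X$ and $I\subseteq1:m$, let $X_I$ be the principal submatrix indexed by $I$, with $\det X_\emptyset=1$. Matrices are real unless stated otherwise, and PD means positive definite. The following result is classical (Prussing, 1986; Horn and Johnson, 2012).

**Theorem 1 (Sylvester's criterion).** *(i) $X$ is PD exactly when $\det X_{1:k}>0$ for all $k$. (ii) $X$ is PSD exactly when $\det X_I\ge0$ for all $I$.*

Zhang and Ding (2025) showed that one minor for each consecutive submatrix $X_{a:b}$ is enough in part (ii). Its index set consists of $a$, $b$ and a maximal independent set of columns of $X_{(a+1):(b-1)}$. The resulting list has length $m(m+1)/2$, but it changes with $X$. To use it in a nonlinear semidefinite program, they split the feasible set into cases and solve one problem per case. They give five cases for $m=4$.

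The cost of this approach has two parts, the length of each list and the number of lists. We ask how small both can be when the entries of $X$ are affine functions of $n$ decision variables.

Earlier work addresses neighboring questions. Ayyer and Prasad (2026, Appendix A) give another rank-dependent characterization of PSD matrices. Boege et al. (2024) study sign patterns of principal minors, and Futorny et al. (2007) give PD criteria based on sums of principal minors. For fixed $n$, Porkolab and Khachiyan (1997) and, under genericity assumptions, Henrion et al. (2016) give polynomial algorithms for feasibility. We know of no earlier determination of how the number of minors needed grows with $m$ and $n$.

### 1.2. Statement of the main result

A *pencil* of size $m$ in $n$ variables is a function $X(x)=A_0+x_1A_1+\dots+x_nA_n$ with symmetric $m\times m$ coefficients. We write $d_I(x)=\det X_I(x)$.

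**Definition 1.** A list $\mathcal F$ of subsets of $1:m$ is *sufficient* for a pencil $X$ if, for every $x\in\mathbb R^n$, the inequalities $d_I(x)\ge0$ for $I\in\mathcal F$ imply that $X(x)$ is PSD. Let $s(m,n)$ be the least integer such that every pencil of size $m$ in $n$ variables has a sufficient list of at most that length.

**Definition 2.** The *rank pattern* of a matrix $X$ is the function $I\mapsto\operatorname{rank}X_I$. A *case* is a pair $(\mathcal R,\mathcal F)$ consisting of a set of rank patterns and a list. A point $x$ *satisfies* the case if the rank pattern of $X(x)$ lies in $\mathcal R$ and $d_I(x)\ge0$ for all $I\in\mathcal F$.

A *criterion* for the pencil is a collection of cases such that $X(x)$ is PSD exactly when $x$ satisfies at least one of them. Let $c(m,n,q)$ be the least integer such that every pencil of size $m$ in $n$ variables has a criterion with at most that many cases, each with a list of length at most $q$.

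The lists and cases may be tailored to the pencil, and rank conditions cost nothing. In particular, a case can require minors to be zero or strictly positive. A sufficient list is a criterion with one case. The theorem of Zhang and Ding gives a criterion with $q=m(m+1)/2$, because the rank pattern determines which column sets they may choose (Lemma 1 below).

**Example 1.** Consider the pencil
$$
X(x)=\begin{pmatrix}
x_1&&&x_1\\
&\ddots&&\vdots\\
&&x_{m-1}&x_{m-1}\\
x_1&\cdots&x_{m-1}&x_1+\dots+x_m
\end{pmatrix}.
$$
Let $(x_1,\dots,x_{m-1})$ be the indicator vector of a set $K$, and let $x_m=\pm1/2$. For $J\subseteq1:(m-1)$, the matrix $X_{J\cup\{m\}}$ is congruent to $X_J\oplus(x_m+|K\setminus J|)$. The two points therefore have the same rank pattern. At one of them $X$ is PSD, and at the other its only negative principal minor is $d_{K\cup\{m\}}$. Every criterion must use all $2^{m-1}$ of these minors.

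This example uses $m$ variables. Our main result treats a fixed number of variables.

**Theorem 2.** *For every $n\ge2$ there is a constant $\gamma_n>0$ such that, for all sufficiently large $m$ and all $q\ge m$,*
$$
\text{(i)}\quad \frac{\gamma_nm^n}{(\log m)^2}\le s(m,n)\le9m^n,
\qquad
\text{(ii)}\quad \frac{\gamma_nm^n}{q(\log m)^2}\le c(m,n,q)\le\frac{6m^n}{q}+1 .
$$
*The upper bounds hold for all $m\ge2$. Both lower bounds come from a single pencil, for which every criterion uses at least $\gamma_nm^n/(\log m)^2$ different minors. This pencil is PD at some point, and the set where it is PSD is compact.*

Thus, in the worst case, splitting into cases reduces the total number of minors by at most a factor $O_n(\log^2m)$. The next result allows $n$ to grow.

**Theorem 3.** *For all $m,n\ge1$, we have $s(m,n)<\binom{m+n+1}{n+1}$. As $m/n\to\infty$, uniformly in $n\ge2$,*
$$\log s(m,n)=(1+o(1))\,n\log(m/n).$$

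The upper bounds adapt two methods for counting zero patterns of polynomials: Bézout's inequality, as in Heintz (1983), and linear independence, as in Rónyai et al. (2001). Applied directly, either gives $O_n(m^{n+1})$ in Theorem 2(i). We remove the extra factor of $m$ by sharing minors among the curves on which the rank drops.

We do not know whether the factor $(\log m)^2$ can be removed. The lower bounds concern individual principal minors of the given pencil. They do not apply to other polynomials, such as the coefficients of the characteristic polynomial.

## 2. Toward pencils that need many minors

### 2.1. Two tools

**Definition 3.** An index set $B$ is a *basis* of a symmetric matrix $X$ if $X_B$ is invertible and $|B|=\operatorname{rank}X$. Several matrices of the same size are *separated* if no index set is a basis of two of them.

The first tool generalizes Example 1. One extra row and column turn the bases of a PSD matrix into the only witnesses of a violation.

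**Proposition 1.** *Let $Y$ be a pencil of size $m-1$, let $f$ be an affine function, and let $P$ be a finite set of points at which $Y$ is PSD and $f\ne0$. There are $u\in\mathbb R^{m-1}$ and $\epsilon>0$ such that the pencil*
$$
X(x)=\begin{pmatrix}Y(x)&Y(x)u\\ u^{\mathsf T}Y(x)&u^{\mathsf T}Y(x)u+\epsilon f(x)\end{pmatrix}\tag{1}
$$
*has the following properties at every $x\in P$.*

*(i) $\operatorname{rank}X_{J\cup\{m\}}(x)=\operatorname{rank}Y_J(x)+1$ for all $J\subseteq1:(m-1)$.*

*(ii) If $f(x)>0$, then $X(x)$ is PSD.*

*(iii) If $f(x)<0$, then $d_I(x)<0$ exactly when $I=J\cup\{m\}$ for a basis $J$ of $Y(x)$.*

We therefore seek a pencil with many separated PSD values. Many singular values alone would not suffice, since they could share a basis. The second tool lets a block of size $h$ be singular at any prescribed subset of quadratically many points.

**Proposition 2.** *Let $h\ge2$ and $M=h(h+1)/2$. There are a symmetric $h\times h$ matrix $D$ and numbers $z_a\in\mathbb R$, $y_a\in(0,1/4)$, for $a\in1:M$, with the following property. For every $S\subseteq1:M$, there is a symmetric matrix $A^S$ such that $A^S+z_aD-y_aI_h$ is PSD of rank $h-1$ for $a\in S$, and PD for $a\notin S$.*

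This much freedom is suggested by the theorem of Helton and Vinnikov (2007) on determinantal representations of plane curves. Our proof does not use that theorem.

### 2.2. The construction

Write $x=(z,p)$ with $p\in\mathbb R^{n-1}$. Fix integers $h\ge2$ and $g\ge1$, and take the data of Proposition 2. Put $R=n(g+1)^2$ and $L=\lceil\log_2M\rceil$. Using binary digits, choose $S_1,\dots,S_L\subseteq1:M$ so that each $a\in1:M$ is determined by which of these sets contain it.

For $l\in1:L$, $i\in1:(n-2)$ and $t\in1:g$, define
$$
U_l(x)=\begin{pmatrix}A^{S_l}+zD+RI_h&p^{\mathsf T}\otimes I_h\\ p\otimes I_h&I_{(n-1)h}\end{pmatrix},
\qquad
V_{i,t}(x)=\begin{pmatrix}R+t^2-2tp_i&p_{-i}^{\mathsf T}\\ p_{-i}&I_{n-2}\end{pmatrix},
$$
where $p_{-i}$ is $p$ without its $i$th coordinate. There are no blocks $V_{i,t}$ when $n=2$. The Schur complements of the lower right identity blocks are, respectively,
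$$
A^{S_l}+zD-(\|p\|^2-R)I_h
\qquad\text{and}\qquad
(p_i-t)^2-(\|p\|^2-R).\tag{2}
$$

The blocks $U_l$ are PSD on each of the $M$ spheres $\{z=z_a,\ \|p\|^2=R+y_a\}$, and their ranks identify the sphere. The blocks $V_{i,t}$ mark a grid on every sphere at once. They use the familiar lifting device of computational geometry, which makes a quadratic constraint convex by adding a multiple of the equation of a sphere. Taking a direct sum gives the following result.

**Proposition 3.** *For every $n\ge2$ there is $\gamma_n>0$ such that the following holds for all sufficiently large $m$. There are a pencil $Y$ of size $m-1$ in $n$ variables and at least $\gamma_nm^n/(\log m)^2$ pairs of points $x_\alpha^+,x_\alpha^-$ such that:*

*(i) $Y(x_\alpha^+)$ and $Y(x_\alpha^-)$ are PSD and have the same rank pattern, and the last coordinate of $x_\alpha^\pm$ has sign $\pm$;*

*(ii) the matrices $Y(x_\alpha^-)$ are separated;*

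*(iii) the set where $Y$ is PSD is bounded, and $Y$ is PD at a point with positive last coordinate.*

## 3. Application: cases in nonlinear semidefinite programs

Consider a program with the constraint that a pencil $X(x)$ is PSD. Following Zhang and Ding (2025, Section 4), replace this constraint by cases with at most $m(m+1)/2$ determinants each. For fixed $n\ge2$ and large $m$, Theorem 2 gives
$$
\frac{\gamma_nm^{n-2}}{(\log m)^2}\le c\bigl(m,n,m(m+1)/2\bigr)\le12m^{n-2}+1 .
$$

With two variables, thirteen cases always suffice, and so does a single list of $9m^2$ minors. With three variables, no choice of minors and rank conditions keeps the number of cases bounded. Each further variable raises the exponent by one.

If all entries of the matrix are variables, we can restrict any criterion to the pencil of Example 1. Hence any extension of their five cases to general $m$, with $m(m+1)/2$ determinants per case, has at least $2^m/\{m(m+1)\}$ cases.

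Our results also show when cases can be avoided. For a sequence $n=n(m)$, the number $s(m,n)$ is polynomially bounded exactly when $n$ is bounded, by Theorem 2. It is $2^{o(m)}$ exactly when $n=o(m)$, by Theorem 3 and Example 1. Here we use that $s(m,n)$ is nondecreasing in both arguments, as one sees by adding an identity block or unused variables.

## 4. Proofs

### 4.1. Lemmas

**Lemma 1.** *Let $X$ be a real or complex symmetric matrix. A set $B$ is a basis of $X$ if and only if it indexes a maximal linearly independent set of columns. In that case $X$ is congruent to $X_B\oplus0$.*

*Proof.* Suppose $B$ indexes a maximal independent set of columns. Clear the other columns by subtracting combinations of those in $B$, and apply the same operations to the rows. The result is $X_B\oplus0$, so $\operatorname{rank}X_B=\operatorname{rank}X=|B|$. The converse is immediate. ∎

A *chain* is an increasing sequence of sets in which each step adds one element.

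**Lemma 2.** *Suppose $X_B$ is invertible and not PD, and let $\emptyset=J_0\subset\dots\subset J_b=B$ be a chain. Then one of the $b(b+1)/2$ minors $\det X_{J_k\cup\{j\}}$, with $k<b$ and $j\in B\setminus J_k$, is negative.*

*Proof.* Let $k<b$ be the largest index for which $X_{J_k}$ is PD, and write $J_{k+1}=J_k\cup\{i\}$. The Schur complement $H$ of $X_{J_k}$ in $X_B$ is invertible, and $H_{ii}\le0$. If $H_{ii}<0$, then $\det X_{J_k\cup\{i\}}<0$. If $H_{ii}=0$, then $H_{ij}\ne0$ for some $j\ne i$, and
$$\det X_{J_{k+1}\cup\{j\}}=-H_{ij}^2\det X_{J_k}<0.\qquad∎$$

The next lemma allows chains for different bases to share most of their members. It is stated in terms of complements.

**Lemma 3.** *Let $|B|=b$, and let $T_1,\dots,T_N$ be nonempty subsets of $B$ with $\sum_i|T_i|=W$. There is a family $\mathcal C$ of subsets of $B$ that contains a chain from each $T_i$ to $B$ and satisfies*
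$$\sum_{T\in\mathcal C}|T|\le b(b+1)/2+4bW.$$

*Proof.* We build families $\mathcal T_\ell$ of sets of size $\min(\ell,b)$, for $\ell=1,2,4,\dots$. Let $\mathcal T_1$ consist of the $T_i$ of size one.

Given $\mathcal T_\ell$ with $\ell\le b$, arrange its members in pairs, with at most one left alone. Enlarge the union of each pair, and the leftover member, to a subset of $B$ of size $\min(2\ell,b)$. Do the same to each $T_i$ with $\ell<|T_i|\le2\ell$. The enlarged sets form $\mathcal T_{2\ell}$. Join each member of $\mathcal T_\ell$, and each of these $T_i$, to its enlarged set by a chain.

Let $\mathcal C$ consist of all sets on these chains. It contains a chain from every $T_i$ to $B$.

Let $W_\ell$ be the total size of the $T_i$ with $|T_i|\le\ell$. We have $|\mathcal T_1|\le W_1$ and
$$|\mathcal T_{2\ell}|\le\frac{|\mathcal T_\ell|+1}{2}+\frac{W_{2\ell}-W_\ell}{\ell}.$$
Induction gives $|\mathcal T_\ell|\le1+2W_\ell/\ell$.

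For $\ell\le t<2\ell$, every member of $\mathcal C$ of size $t$ lies on a chain made in the step from $\ell$ to $2\ell$. The number of such members is therefore at most
$$|\mathcal T_\ell|+\frac{W_{2\ell}-W_\ell}{\ell}\le1+\frac{2W}{\ell}\le1+\frac{4W}{t}.$$
Multiply by $t$ and sum over $t\in1:b$. ∎

We use Bézout's theorem in the following form (Hartshorne, 1977, Theorem I.7.7, applied to the projective closure and to each irreducible factor of the polynomial). Let $Z\subseteq\mathbb C^n$ be an irreducible variety of positive dimension, and let $F$ be a polynomial that is not identically zero on $Z$. Every irreducible component $C$ of $Z\cap\{F=0\}$ has dimension $\dim Z-1$, and
$$
\sum_C\operatorname{length}\bigl(\mathcal O_{Z,C}/(F)\bigr)\deg C\le\deg F\cdot\deg Z,\tag{3}
$$
where $\mathcal O_{Z,C}$ is the local ring of $Z$ along $C$.

**Lemma 4.** *Let $X$ be a pencil of size $m$ in $n$ variables. There is a finite tree whose nodes are irreducible varieties $Z\subseteq\mathbb C^n$, each with an index set $B(Z)$, such that the following hold.*

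*(i) The root is $\mathbb C^n$, and a child has dimension one less than its parent. The degrees of the nodes of dimension $e$ sum to at most $m^{n-e}$.*

*(ii) Every point $x$ lies in a node $Z$ for which $B(Z)$ is a basis of $X(x)$.*

*(iii) For the children $C$ of a node $Z$, there are nonempty sets $T_C\subseteq B(Z)$ with*
$$B(Z)\setminus T_C\subseteq B(C),\qquad|B(C)|\le|B(Z)|,\qquad\sum_C|T_C|\deg C\le m\deg Z.$$

*Proof.* Each $B(Z)$ will be a basis of $X$ at a point where $X$ attains its maximum rank on $Z$. Choose any such basis for the root. Given a node $Z$ with $B=B(Z)$, let its children be the irreducible components of $Z\cap\{d_B=0\}$. A node of dimension zero has no children.

Since a child $C$ is irreducible, it contains a point $\xi$ at which both $X$ and $X_B$ attain their maximum ranks on $C$. Choose a basis $B'\subseteq B$ of $X_B(\xi)$. By Lemma 1, it extends to a basis $B(C)$ of $X(\xi)$. Put $T_C=B\setminus B'$. This set is nonempty because $d_B(\xi)=0$. Also $|B(C)|\le|B|$, because $C\subseteq Z$.

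Let $\mathfrak m$ be the maximal ideal of the one-dimensional local domain $\mathcal O=\mathcal O_{Z,C}$. The minor $d_{B'}$ is a unit in $\mathcal O$. Since $\operatorname{rank}X_B\le|B'|$ on $C$, the Schur complement of $X_{B'}$ in $X_B$ has all its entries in $\mathfrak m$. Hence $d_B\in\mathfrak m^{|T_C|}$. The powers of $\mathfrak m$ decrease strictly by Nakayama's lemma, so $\mathcal O/(d_B)$ has length at least $|T_C|$. Now (3) gives (iii), and (i) follows by induction.

For (ii), start at the root and pass to a child containing $x$ as long as $d_{B(Z)}(x)=0$. We stop at a node with $d_{B(Z)}(x)\ne0$. Since $\operatorname{rank}X(x)\le|B(Z)|$, the set $B(Z)$ is a basis of $X(x)$. ∎

### 4.2. Proofs of Propositions 1–3

*Proof of Proposition 1.* Let $\mathbb R^J$ denote the vectors supported on $J\subseteq1:(m-1)$. For $x\in P$, put
$$\delta_J(x)=\min_{v\in\mathbb R^J}(u-v)^{\mathsf T}Y(x)(u-v).$$
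This number is zero exactly when $u\in\mathbb R^J+\ker Y(x)$. Since $Y(x)$ is PSD, that subspace has codimension $\operatorname{rank}Y(x)-\operatorname{rank}Y_J(x)$.

Choose $u$ outside the finitely many proper subspaces of this form. Then $\delta_J(x)=0$ exactly when $\operatorname{rank}Y_J(x)=\operatorname{rank}Y(x)$. Choose $\epsilon>0$ so that $\epsilon|f(x)|<\delta_J(x)$ whenever $x\in P$ and $\delta_J(x)>0$.

The quadratic form of (1) is
$$
(v,t)\mapsto(v+tu)^{\mathsf T}Y(x)(v+tu)+\epsilon f(x)t^2,\tag{4}
$$
which proves (ii). Let $v_J$ attain the minimum defining $\delta_J(x)$. Then $u-v_J$ is orthogonal to $\mathbb R^J$ with respect to $Y(x)$. For $v\in\mathbb R^J$, the form (4) therefore equals
$$(v+tv_J)^{\mathsf T}Y(x)(v+tv_J)+\{\delta_J(x)+\epsilon f(x)\}t^2.$$

Thus $X_{J\cup\{m\}}(x)$ is congruent to $Y_J(x)\oplus(\delta_J(x)+\epsilon f(x))$. The last entry is nonzero, which proves (i). If $f(x)<0$, the determinant is negative exactly when $Y_J(x)$ is invertible and $\delta_J(x)=0$, that is, when $J$ is a basis. Minors that omit $m$ are nonnegative. This proves (iii). ∎

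*Proof of Proposition 2.* **Step 1.** We find symmetric $h\times h$ matrices $A,D$ such that:

(a) $A$ has distinct eigenvalues;

(b) $\chi(y,z)=\det(yI-A-zD)$ is irreducible over $\mathbb C$;

(c) the coefficients $C_{k,j}$ of $z^j$ in $(A+zD)^k$, for $0\le j\le k\le h-1$, span the symmetric matrices.

Each condition is Zariski open in $(A,D)$. For (b), note that $\chi$ always has total degree $h$, and that reducible forms of degree $h$ form a closed set. Real points are Zariski dense, so it suffices to satisfy each condition separately. Take $A=\operatorname{diag}(1,\dots,h)$, which satisfies (a).

If $D$ is the all-ones matrix, then $\chi=\phi(y)-z\phi'(y)$ with $\phi(y)=\prod_{i=1}^h(y-i)$. This polynomial is irreducible, because it is linear in $z$ and $\phi,\phi'$ are coprime.

For (c), let $D$ be the adjacency matrix of the path $1,\dots,h$. The entries of $C_{k,j}$ at distance more than $j$ from the diagonal vanish. Its $(i,i+j)$ entry is the sum of all monomials of degree $k-j$ in the numbers $i,\dots,i+j$. This is a polynomial in $i$ of degree exactly $k-j$. For fixed $j$, the $j$th superdiagonals of $C_{j,j},\dots,C_{h-1,j}$ therefore span $\mathbb R^{h-j}$. Induction on $j$ gives (c).

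**Step 2.** Fix a real pair satisfying (a)–(c). Adding a multiple of $I$ to $A$ preserves these conditions, so assume $\lambda_{\min}(A)=1/8$. On a small open interval around zero, the eigenvalue $\lambda(z)=\lambda_{\min}(A+zD)$ is simple and lies in $(0,1/4)$. Let $w(z)$ be a unit eigenvector for it. We claim that the matrices $w(z)w(z)^{\mathsf T}$ span the symmetric matrices.

Suppose $E$ is symmetric and $w(z)^{\mathsf T}Ew(z)=0$ throughout the interval. The adjugate of $\lambda(z)I-A-zD$ is a multiple of $w(z)w(z)^{\mathsf T}$. Hence the polynomial
$$G(y,z)=\operatorname{trace}\{E\operatorname{adj}(yI-A-zD)\}$$
vanishes at infinitely many points of the irreducible curve $\chi=0$. It follows that $\chi$ divides $G$. Since $\deg G<h$, we have $G=0$.

Expanding $G/\chi=\operatorname{trace}\{E(yI-A-zD)^{-1}\}$ in powers of $1/y$ gives $\operatorname{trace}\{E(A+zD)^k\}=0$ for all $k$ and $z$. By (c), $E=0$. This proves the claim.

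**Step 3.** Choose $z_1,\dots,z_M$ so that the matrices $w(z_a)w(z_a)^{\mathsf T}$ are linearly independent, and put $y_a=\lambda(z_a)$. The map
$$A'\mapsto\bigl(\lambda_{\min}(A'+z_aD)\bigr)_{a=1}^M$$
on symmetric matrices is smooth near $A$. Its derivative at $A$ is $E\mapsto(w(z_a)^{\mathsf T}Ew(z_a))_a$, which is invertible.

By the inverse function theorem, for small $\eta>0$ there is a matrix $A^S$ near $A$ whose image has coordinates $y_a$ for $a\in S$ and $y_a+\eta$ for $a\notin S$. For small enough $\eta$, these smallest eigenvalues remain simple. The matrix $A^S$ has the required properties. ∎

*Proof of Proposition 3.* In Section 2.2, take
$$h=\left\lfloor\frac{m-1}{4n\log_2m}\right\rfloor,\qquad g=\left\lfloor\frac{m-1}{2n^2}\right\rfloor,$$
with $m$ large enough that $h\ge2$ and $g\ge1$. Fix $K>\max_a|z_a|$. Let $Y$ be the direct sum of all $U_l$, all $V_{i,t}$ and $\operatorname{diag}(K-z,K+z)$. Since $L\le2\log_2m$, its size is
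$$nhL+(n-1)(n-2)g+2\le nhL+n^2g\le m-1.$$
Add an identity block to make the size exactly $m-1$.

For $\alpha=(a,\tau)$, with $a\in1:M$ and $\tau\in(1:g)^{n-2}$, define $x_\alpha^\pm$ by
$$
z=z_a,\qquad p_i=\tau_i+\sqrt{y_a}\quad(i\le n-2),\qquad
p_{n-1}=\pm\Bigl(R+y_a-\sum_{i\le n-2}p_i^2\Bigr)^{1/2}.
$$
The last radicand is positive, because $0<p_i<g+1$ for $i\le n-2$. The number of pairs is $Mg^{n-2}\ge\gamma_nm^n/(\log m)^2$ for a suitable $\gamma_n>0$.

At both points, $\|p\|^2-R=y_a$. By (2) and Proposition 2, the block $U_l$ is PSD, and it is singular exactly when $a\in S_l$. The Schur complement in $V_{i,t}$ equals
$$(\tau_i-t)(\tau_i-t+2\sqrt{y_a}).$$
Since $0<2\sqrt{y_a}<1$, this is zero for $t=\tau_i$ and positive for every other integer $t$. Thus $Y(x_\alpha^\pm)$ is PSD. Changing the sign of $p_{n-1}$ conjugates $Y$ by a diagonal matrix of signs, which preserves the rank pattern. This proves (i).

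The ranks of the blocks determine $a$ and $\tau$. A basis of a block diagonal matrix contains as many indices from each block as the rank of that block. Hence a basis of $Y(x_\alpha^-)$ determines $\alpha$, which proves (ii).

If $Y(x)$ is PSD, then $|z|\le K$, and (2) bounds $\|p\|$. At $z=z_1$ and $p=0$, all blocks are PD. They remain PD when $p_{n-1}$ is increased slightly. This proves (iii). ∎

### 4.3. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* **The lower bounds.** Apply Proposition 1 to the pencil and points of Proposition 3, with $f(x)=x_n$. By Proposition 3(iii) and (4), the resulting pencil $X$ is PD somewhere, and the set where it is PSD is compact.

For each $\alpha$, the matrices $X(x_\alpha^+)$ and $X(x_\alpha^-)$ have the same rank pattern. The first is PSD and the second is not. In any criterion, $x_\alpha^+$ satisfies some case, and $x_\alpha^-$ must fail that case. Its list therefore contains a minor that is negative at $x_\alpha^-$.

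By Proposition 1(iii), this minor is indexed by $J\cup\{m\}$ for a basis $J$ of $Y(x_\alpha^-)$. Separation makes these minors different for different $\alpha$. Thus every criterion uses at least $\gamma_nm^n/(\log m)^2$ minors, and both lower bounds follow.

**The upper bound in (i).** Let $m\ge2$, and take the tree of Lemma 4. Suppose $x$ is real and $X(x)$ is not PSD. By Lemmas 1 and 4, $x$ lies in a node $Z$ for which $X_{B(Z)}(x)$ is invertible and not PD. We choose minors that detect all such points, according to the dimension of the node.

*Dimension at least two.* There are at most $\sum_{e=2}^nm^{n-e}\le2m^{n-2}$ such nodes. Lemma 2 provides at most $m(m+1)/2\le3m^2/4$ minors for each. The total is at most $3m^n/2$.

*Dimension one.* We treat together all children $C$ of a two-dimensional node $Z$. Put $B=B(Z)$ and $W=\sum_C|T_C|\le m\deg Z$. Apply Lemma 3 to the sets $T_C$, obtaining a family $\mathcal C$.

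Taking complements in $B$ gives, for each $C$, a chain from $\emptyset$ to $B\setminus T_C$. Continue it to $B(C)$. Lemma 2 calls for the sets $J\cup\{j\}$ with $J$ on this chain and $j\in B(C)\setminus J$. They are of two kinds.

- If $j\in B\setminus T_C$, then $J=B\setminus T$ for some $T\in\mathcal C$, and $j\in T$. Over all children together, there are at most $\sum_{T\in\mathcal C}|T|\le3m^2/4+4mW$ such sets.
- Otherwise $j\in B(C)\setminus(B\setminus T_C)$. By Lemma 4(iii), there are at most $|T_C|$ choices of $j$. There are at most $m$ choices of $J$, so all children together contribute at most $mW$ such sets.

Summing over the two-dimensional nodes gives at most $(3/4+5)m^n$ minors.

*Dimension zero.* There are at most $m^n$ such nodes. For each one that is a real point where $X$ is not PSD, choose one negative minor by Theorem 1.

The combined list is sufficient, and its length is at most $(3/2+23/4+1)m^n\le9m^n$.

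**The upper bound in (ii).** Call a rank pattern *admissible* if it occurs at a real point where $X$ is PSD. The pattern determines the bases. If $B$ is a basis for an admissible pattern, then all leading principal minors of $X_B$ are nonzero at every point with that pattern. By Lemma 1 and Theorem 1, $X$ is PSD at such a point exactly when these at most $m$ minors are nonnegative.

For each node $Z$ of positive dimension, form a case from the admissible patterns that have $B(Z)$ as a basis and the leading minors of $X_{B(Z)}$. There are at most $2m^{n-1}$ such nodes, so these lists have total length at most $2m^n$.

By Lemma 4(ii), each remaining admissible pattern occurs only at nodes of dimension zero. Give it a case of its own and fix a basis $B$ for it. For each real point with this pattern at which $X$ is not PSD, list one negative leading minor of $X_B$. Each such list has length at most $m$, and their total length is at most $m^n$.

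We now have a criterion whose lists have length at most $m\le q$ and total length at most $3m^n$. Within the patterns of each case, the listed inequalities hold exactly when $X$ is PSD. Replacing two cases $(\mathcal R,\mathcal F)$ and $(\mathcal R',\mathcal F')$ by $(\mathcal R\cup\mathcal R',\mathcal F\cup\mathcal F')$ preserves this property.

Merge two cases whenever both lists have length at most $q/2$. At the end, every list but at most one is longer than $q/2$. Hence there are at most $6m^n/q+1$ cases. ∎

*Proof of Theorem 3.* For each $k\in1:m$, order the $k$-subsets of $1:m$ by their largest element, breaking ties arbitrarily. Keep $I$ if the polynomial $d_I$ is not a linear combination of the earlier minors of order $k$. These polynomials have degree at most $k$, so the number of sets kept is at most
$$\sum_{k=1}^m\binom{k+n}{n}=\binom{m+n+1}{n+1}-1.$$

Suppose $X(x)$ is not PSD, and let $j$ be least such that $X_{1:j}(x)$ is not PSD. By interlacing, this submatrix has exactly one negative eigenvalue. Let $k$ be its rank. By Lemma 1, it has a nonzero principal minor of order $k$, and every such minor is negative.

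The kept minors of order $k$ inside $1:j$ span all principal minors of that order inside $1:j$. One of them is therefore nonzero at $x$, and so is negative. This proves the first assertion. Using $\binom ab\le(ea/b)^b$, we obtain, as $m/n\to\infty$,
$$\log s(m,n)\le(1+o(1))(n+1)\log(m/n).$$

For the lower bound, put $\mu=\lfloor m/n\rfloor$ and $k=\lfloor n/2\rfloor$. For large $\mu$, Proposition 3 gives a pencil of size $\mu-1$ in two variables with $N\ge\gamma_2\mu^2/(\log\mu)^2$ separated PSD values. The direct sum of $k$ copies in disjoint variables has $N^k$ separated PSD values.

Pad this sum to size $m-1$ with an identity block, and apply Proposition 1 with $f=-1$. We obtain $N^k$ points whose sets of negative minors are nonempty and pairwise disjoint. Hence
$$\log s(m,n)\ge k\log N\ge(1-o(1))(n-1)\log(m/n).$$

Both error terms depend only on $m/n$. Given $\delta>0$, the two bounds show that $\log s(m,n)/\{n\log(m/n)\}$ is within $\delta+o(1)$ of one for all $n\ge1/\delta$. Theorem 2(i) covers the finitely many remaining $n\ge2$. Since $\delta$ is arbitrary, the convergence is uniform. ∎
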